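\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\df}{d_{\rm free}}
\newcommand{\dc}{d_{\rm col}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\ip}[1]{\langle #1,\rr\rangle}

\begin{document}

\title{Lower Bounds on Sequential Decoding Complexity Using the Sudakov-Fernique Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Han, Hartmann and Wu stated an upper bound on the average complexity of the maximum-likelihood sequential decoding algorithm (MLSDA) over the Gaussian channel, in terms of the least Hamming weight of a path into each trellis node. This paper shows that the bound is false, and that it fails for all good codes of large memory. Fix $n$, $\delta>0$ and a sufficiently high signal-to-noise ratio (SNR). For every $(n,1,m)$ convolutional code with free distance at least $\delta m$ and $m$ large, the true complexity exceeds the bound by a factor exponential in $m$, at $\Omega(m)$ information lengths of order $m$. For these codes, at every length polynomial in $m$, the claimed upper bound is in fact a lower bound up to a factor $O(\sqrt m)$. The exponential failure also occurs for almost every rate-$1/2$ code of large memory, at each fixed SNR above the Shannon limit. A corrected upper bound is then proved for all rate-$1/n$ codes and all lengths. It backs off the signal amplitude by an amount determined by path counts. An explicit noncatastrophic family shows that the back-off need not vanish at high SNR. An explicit catastrophic family shows that its constant is optimal; at high SNR and large $m$, this family has complexity above $2^m$ where the claimed bound is at most $2^{0.61m}$.
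\end{abstract}

\section{Introduction}

The Sudakov-Fernique inequality compares the maxima of two zero-mean Gaussian vectors $(X_1,\ldots,X_J)$ and $(X'_1,\ldots,X'_J)$. If $E(X_i-X_j)^2\geq E(X'_i-X'_j)^2$ for all $i$ and $j$, then
\begin{equation}\label{eq:sf}
E\max_i X_i\geq E\max_i X'_i .
\end{equation}
An earlier comparison theorem of Slepian \cite{SLE} required equal variances. The form above is due to Sudakov \cite{SUD} and Fernique \cite{FER}; see \cite[Sec.~7.2]{VER}. For a decoder, \eqref{eq:sf} says that the best of many well-separated paths has a much smaller metric than any one of them chosen in advance. Pairwise distances suffice to measure this gain, so no averaging over codes is needed.

Here the inequality is applied to the maximum-likelihood sequential decoding algorithm (MLSDA) of Han, Chen and Wu \cite{HCW}, a priority-first search of the trellis of a convolutional code. The channel has antipodal inputs and additive white Gaussian noise (AWGN). Let $W(L)$ be the average number of branch metric computations for an $(n,1,m)$ code with information length $L$. Theorem~2 of Chen, Han, Hartmann and Wu \cite{CHHW} asserts that
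\begin{equation}\label{eq:claim}
W(L)\leq U(L)\triangleq 2\sum_{\ell=0}^{L-1}\sum_{j}{\cal B}\big(d_j^\ast(\ell),\,n(L+m-\ell),\,\gamma\big).
\end{equation}
In this formula $d_j^\ast(\ell)$ is the least weight of a path into state $j$ at level $\ell$, $\gamma$ is the signal-to-noise ratio (SNR) per channel bit, and ${\cal B}$ is a large deviations estimate sharpened by the Berry-Esseen inequality. The bound agrees well with simulations for $m=6$ and $m=16$, and \cite{CHHW} attributes the remaining inaccuracy mainly to ${\cal B}$.

The classical lower bounds on sequential decoding effort \cite{JB,ARI} concern the search of a code tree, where paths never merge. On the trellis, priority-first search has also been studied as the lazy Viterbi algorithm \cite{FAF}, and with early elimination of paths \cite{SCH}. The closest lower bound is that of Luo \cite{LUO}. For a fixed code and $L\to\infty$, he showed that pruning by the total log-likelihood saves only a vanishing fraction of the work of the Viterbi algorithm. In that limit $U(L)$ also reaches the Viterbi complexity, so there is no conflict with \eqref{eq:claim}. We know of no earlier counterexample to \eqref{eq:claim}.

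This paper determines in which direction \eqref{eq:claim} can be changed. Call a code \emph{$\delta$-good} if its free distance is at least $\delta m$. In the following summary $n$, $\delta$ and $\gamma$ are fixed, and $m$ is large.
\begin{enumerate}
\item At sufficiently high SNR, \emph{every} $\delta$-good code has $W(L)\geq 2^{\Omega(m)}U(L)$ for $\Omega(m)$ lengths $L=O(m)$. The same holds for almost every time-invariant code of rate $1/2$ whenever the capacity exceeds $1/2$ (Theorem~\ref{th:main} and Corollary~\ref{co:main}).
\item If $\gamma>(3\ln2)/\delta$, every $\delta$-good code has $W(L)\geq U(L)/O(\sqrt m)$ for all $L$ polynomial in $m$ (Theorem~\ref{th:rev}). Thus no refinement of ${\cal B}$ can lower the bound by more than $O(\sqrt m)$ and yield a true statement.
\item The Chernoff form of \eqref{eq:claim} becomes true, for every code and length, once the amplitude on the traversed path is reduced by an amount set by path counts (Theorem~\ref{th:fix}). An explicit noncatastrophic family needs a reduction bounded away from zero at all high SNRs. An explicit catastrophic family shows that the constant in the reduction is optimal (Theorems~\ref{th:exA} and~\ref{th:exB}).
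\end{enumerate}
The counterexamples are asymptotic in $m$, and the exponent in the first item is very small. They do not contradict the simulations in \cite{CHHW}, and they do not concern its theorem on block codes.

Section~\ref{sec:prob} collects the probability bounds. Section~\ref{sec:mlsda} proves the general lower and upper bounds, and Section~\ref{sec:ex} treats the explicit families. Section~\ref{sec:con} concludes the paper.

Throughout, $\Phi$ and $\varphi$ are the unit Gaussian distribution function and density, and $y^{\pm}=\max\{\pm y,0\}$.

\section{Sudakov-Fernique Inequality and Probability Bounds}\label{sec:prob}

Let $\mu=\sqrt{2\gamma}>0$, and let $r,r_0,r_1,\ldots$ be independent Gaussian variables with mean $\mu$ and unit variance. Put
\[
b\triangleq E[r^-]=\varphi(\mu)-\mu\Phi(-\mu),\qquad \nu\triangleq\mu+b,\qquad M(s)\triangleq E\big[e^{sr^-}\big].
\]
Then $b$ decreases in $\mu$, and $b=e^{-\gamma(1+o(1))}$ as $\gamma\to\infty$. For a binary vector $\xx$, write $\ip{\xx}=\sum_i x_ir_i$. Let $e_J$ be the expected maximum of $J$ independent unit Gaussian variables, so that $e_J\sim\sqrt{2\ln J}$.

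The first lemma measures the gain from having many paths.

\begin{lemma}\label{lm:sf}
Let $\xx_1,\ldots,\xx_J$ be binary vectors of length $N-t$, with weights at most $w$ and pairwise Hamming distances at least $D$. Let $V=\min_i\ip{\xx_i}$ and $T=\sum_{i=N-t}^{N-1}r_i^-$. If
\[
g\triangleq bt-\mu w+e_J\sqrt{D/2}>0,
\]
then $\Pr\{V<T\}\geq 1-N/g^2$.
\end{lemma}
\begin{IEEEproof}
The variables $X_i=\mu\,\wt(\xx_i)-\ip{\xx_i}$ are zero-mean and jointly Gaussian, and $E(X_i-X_j)^2\geq D$ for $i\neq j$. Comparing them in \eqref{eq:sf} with independent variables of variance $D/2$ gives $EV\leq\mu w-e_J\sqrt{D/2}$. Hence $E[T-V]\geq g$. The function $T-V$ is Lipschitz in $\rr$, with partial derivatives at most one in absolute value. The Gaussian Poincar\'e inequality ${\rm Var}[f]\leq E\|\nabla f\|^2$ \cite[Thm.~3.20]{BLM} therefore gives ${\rm Var}[T-V]\leq N$. Chebyshev's inequality completes the proof.
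\end{IEEEproof}

For integers $d\geq0$ and $t\geq1$, let
\[
Y_{d,t}\triangleq\sum_{i=1}^{d}r_i-\sum_{i=d+1}^{d+t}r_i^- ,
\]
and for a \emph{back-off} $\theta\geq0$, let
\begin{equation}\label{eq:psi}
\Psi_\theta(d,t)\triangleq\inf_{s\geq0}\ e^{-s(\mu-\theta)d+s^2d/2}\,M(s)^t .
\end{equation}
Thus $\Psi_0(d,t)$ is the Chernoff bound on $\Pr\{Y_{d,t}\leq0\}$. Clearly $\Psi_\theta\leq1$, and $\Psi_\theta$ is nondecreasing in $\theta$. Since $M(s)\geq e^{sb}$, we have $\Psi_\theta(d,t)=1$ whenever $(\mu-\theta)d\leq bt$.

In this notation, the function defined in \cite[Lemma~2]{CHHW} is ${\cal B}(d,t,\gamma)=1$ if $\mu d<bt$, and otherwise
\begin{equation}\label{eq:B}
{\cal B}(d,t,\gamma)=\Phi\left(-\frac{\mu d-bt}{\sqrt d}\right)+\omega\,\Psi_0(d,t).
\end{equation}
Here $\omega\in[0,1]$ is the product of a Gaussian probability and the Berry-Esseen factor. The parameter $\lambda$ used there is $\mu-s$ for the minimizing $s$ in \eqref{eq:psi}. The value of $\omega$ will play no role.

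\begin{lemma}\label{lm:psi}
For $d\geq0$, $t\geq1$ and $\theta\geq0$:
\begin{enumerate}
\item[(a)] ${\cal B}(d,t,\gamma)\leq2\Psi_0(d,t)$;
\item[(b)] $\ln M(s)\leq sb\mu/(\mu-s)$ for $0\leq s<\mu$;
\item[(c)] $(\mu-\theta)d-bt\leq\sqrt{8d\ln(1/\Psi_\theta(d,t))}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) If $\mu d<bt$, then $\Psi_0=1$. Otherwise the first term of \eqref{eq:B} is at most
\[
e^{-(\mu d-bt)^2/(2d)}=\inf_{s\geq0}e^{-s\mu d+s^2d/2+sbt}\leq\Psi_0(d,t).
\]

(b) The function $p(y)=\Phi(-\mu-y)/b$ is a probability density on $y>0$, and integration by parts gives $M(s)-1=sb\int_0^\infty e^{sy}p(y)\,dy$. Because $\varphi(y)\geq y\Phi(-y)$, the product $e^{\mu y}p(y)$ is nonincreasing. So $p$ is stochastically dominated by the exponential law of rate $\mu$, and the integral is at most $\mu/(\mu-s)$.

(c) We may assume $g\triangleq(\mu-\theta)d-bt>0$. Then $bt\leq\mu d$ and $s\triangleq g/(4d)\leq\mu/4$. By (b),
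\[
t\ln M(s)\leq sbt+\frac{s^2bt}{\mu-s}\leq sbt+\frac43s^2d .
\]
Hence $\ln\Psi_\theta(d,t)\leq-sg+2s^2d=-g^2/(8d)$.
\end{IEEEproof}

The next lemma limits what any subexponential refinement of $\Psi_0$ can gain. Its proof is the change of measure of Bahadur and Ranga Rao \cite{BR}.

\begin{lemma}\label{lm:low}
There is a constant $c_1=c_1(\gamma)>0$ such that, for all $d\geq0$ and $t\geq1$,
\[
\Pr\{Y_{d,t}<0\}\geq c_1\Psi_0(d,t)/\sqrt{d+1}.
\]
\end{lemma}
\begin{IEEEproof}
For $d=0$ the probability is at least $\Phi(-\mu)$, so let $d\geq1$. Twist the law of $r^-$ by $e^{sr^-}$, and let $v$ be the largest resulting variance over $0\leq s\leq\mu$. Put $a=\sqrt{2v(\mu/b+1)}$.

Suppose first that $bt\geq\mu d$. The probability increases with $t$, so we may take $t=\lceil\mu d/b\rceil$. Then $Y_{d,t}=EY_{d,t}+Z+Z'$ with $EY_{d,t}\leq0$. Here $Z$ and $Z'$ are independent and zero-mean, $Z$ is Gaussian with variance $d$, and ${\rm Var}[Z']\leq a^2d/2$. Since $\Pr\{|Z'|\leq a\sqrt d\}\geq1/2$, the probability is at least $\Phi(-a)/2$.

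If $bt<\mu d$, the infimum defining $\Psi_0$ is attained at some $s\in(0,\mu)$. Under the law twisted by $e^{-sY_{d,t}}$, the variable $Y_{d,t}$ has mean zero and is again of the form $Z+Z'$ above. Its twisted density on $[-1,0]$ is thus at least $\varphi(a+1)/(2\sqrt d)$. With $\tilde E$ denoting the twisted expectation,
\[
\Pr\{Y_{d,t}<0\}=\Psi_0(d,t)\,\tilde E\big[e^{sY_{d,t}}{\bf 1}\{Y_{d,t}<0\}\big]\geq\Psi_0(d,t)\,\frac{e^{-\mu}\varphi(a+1)}{2\sqrt d}.
\]
\end{IEEEproof}

\section{Analysis of the Computational Effort of the MLSDA}\label{sec:mlsda}

\subsection{Notation and definitions}

An $(n,1,m)$ code is given by a nonzero vector $G(D)$ of $n$ binary polynomials of degree at most $m$. The encoder takes $L$ information bits followed by $m$ zeros, and emits $N=n(L+m)$ bits. Its state consists of the last $m$ inputs. The node with state $j$ at level $\ell$ is written $(j,\ell)$. The set of labels of the paths from the start node to $(j,\ell)$ is ${\cal S}_j(\ell)$, and $d_j^\ast(\ell)$ is their least weight. Sums over $j$ include only nodes that exist. Every state can be reached from the zero state in $m$ steps, so $d_j^\ast(\ell)\leq nm$.

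The free distance $\df$ is the least weight of $u(D)G(D)$ over nonzero polynomials $u(D)$. Two distinct paths between the same two nodes are at Hamming distance at least $\df$. The column distance $\dc$ is the least weight of the first $m+1$ branches over inputs that begin with a one. Note that $\df\geq\dc$. Set
\[
\Delta\triangleq\max\{\df/2,\ \dc\}.
\]

The SNR per channel bit $\gamma$ is held fixed as $L$ varies; the SNR per information bit is $\gamma_b=N\gamma/L$. By linearity and symmetry, we assume that $\0$ is sent. After scaling, the channel outputs are the variables $r_0,\ldots,r_{N-1}$ of Section~\ref{sec:prob}. The word error probability of maximum-likelihood decoding is $P_e(L)$.

As in \cite{CHHW}, $W(L)$ is twice the expected number of nodes extended at levels below $L$. Define
\[
U_\theta(L)\triangleq2\sum_{\ell=0}^{L-1}\sum_j\Psi_\theta\big(d_j^\ast(\ell),\,n(L+m-\ell)\big).
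\]
Lemma~\ref{lm:psi}(a) gives
\begin{equation}\label{eq:UU}
U(L)\leq2U_0(L)\leq2U_\theta(L).
\end{equation}

\subsection{Brief description of the MLSDA}

The metric of a path is the sum of $|r_i|$ over the positions where its label disagrees with the hard decision. For a path with label $\xx$ that ends at level $\ell$, this is
\[
\zeta(\xx)=\ip{\xx}+\sum_{i<n\ell}r_i^- .
\]
The MLSDA is Dijkstra's algorithm for this nonnegative metric, stopped when the goal node is selected. Let $\zeta^\ast$ be the least metric of a codeword, and $\zeta_j(\ell)$ the least metric on ${\cal S}_j(\ell)$. The node $(j,\ell)$ is extended if $\zeta_j(\ell)<\zeta^\ast$, and is not extended if $\zeta_j(\ell)>\zeta^\ast$. Nothing else about the algorithm will be used, so ties may be broken arbitrarily.

Put $V_j(\ell)=\min_{\xx\in{\cal S}_j(\ell)}\ip{\xx}$ and $T_\ell=\sum_{i\geq n\ell}r_i^-$. Then
\begin{equation}\label{eq:id}
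\zeta^\ast-\zeta_j(\ell)=T_\ell-V_j(\ell)-\big(\zeta(\0)-\zeta^\ast\big).
\end{equation}
The last bracket vanishes unless a decoding error occurs, so
\begin{equation}\label{eq:ext}
\Pr\{(j,\ell)\mbox{ is extended}\}\geq\Pr\{V_j(\ell)<T_\ell\}-P_e(L).
\end{equation}

The gap in the proof of \eqref{eq:claim} can now be located. The event $\{V_j(\ell)<T_\ell\}$ is a union over all paths into the node. The argument in \cite{CHHW} conditions on which path survives, takes the maximum over paths, and then drops the conditioning. But the survivor is chosen by the noise, and the last step amounts to bounding the probability of a union by that of its likeliest member. We show next that the conclusion itself fails.

\subsection{Lower bounds on the computational effort}

Two counting lemmas are needed. Let $A_\ell(d)$ be the number of states $j$ with $d_j^\ast(\ell)\leq d$.

\begin{lemma}\label{lm:ball}
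If $h\in\{0,\ldots,m\}$ and $A_\ell(d)>2^{m-h}$, then $d+nh\geq\Delta$.
\end{lemma}
\begin{IEEEproof}
Two of the counted states agree in their $m-h$ newest bits. Add their lightest paths and append $h$ zero inputs. The result returns to the zero state and has nonzero input, so $2d+nh\geq\df$.

Also, some counted state has a one among its $h$ oldest bits. Its lightest path has at least $m-h+1$ branches starting from its first nonzero input. Hence $d+nh\geq\dc$.
\end{IEEEproof}

\begin{lemma}\label{lm:count}
Fix $n$, $\delta>0$, $a\geq1$ and $\kappa>(2\ln2)/\delta$. Let $m$ be sufficiently large, $\df\geq\delta m$ and $L\leq m^a$. Then, for every $w$, each node has at most $e^{\kappa w}$ incoming paths of weight at most $w$. If $\gamma>\kappa$, then
\[
P_e(L)\leq e^{-(\gamma-\kappa)\delta m}\big/\big(1-e^{-(\gamma-\kappa)}\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $w_0=\df/2-n$. Traverse a path, and cut it each time the weight accumulated since the previous cut reaches $w_0$. There are at most $\lfloor w/w_0\rfloor$ cuts, and every piece has weight below $\df/2$. At most one path of such weight joins two given nodes. The path is therefore determined by its list of cut nodes, padded to length $\lfloor w/w_0\rfloor$ with the end node. The number of lists is at most $[2^m(L+m+1)]^{w/w_0}$, which is at most $e^{\kappa w}$ for large $m$. The second assertion follows from the union bound and $\Phi(-\mu\sqrt w)\leq e^{-\gamma w}$.
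\end{IEEEproof}

The idea of the main theorem is as follows. Suppose that light paths reach nearly all states at some level. Extending them by $\varepsilon m$ branches gives many nodes with exponentially many incoming paths. The extension costs $O(\varepsilon m)$ in metric, whereas Lemma~\ref{lm:sf} gains $\Omega(\sqrt\varepsilon\,m)$. For small $\varepsilon$ the gain is larger, so the decoder reaches nearly all states at a shorter length than \eqref{eq:claim} predicts.

\begin{theorem}[Exponential failure of the bound]\label{th:main}
Fix $n$, $\gamma>0$ and $\delta,\beta\in(0,n]$ with $\mu\beta>nb$. Put
\[
\rho=\min\left\{\frac{\delta}{9n\nu},\ \frac{\mu\beta-nb}2\right\},\qquad\theta=\frac\rho{4n},\qquad c=\frac{\rho^3}{1152\,n^2\nu}.
\]
For all sufficiently large $m$, the following holds for every $(n,1,m)$ code with $\df\geq\delta m$, $\Delta\geq\beta m$, and $P_e(L)\leq1/2$ for all $L\leq2\nu m/b$. At least $\lfloor\rho m/(4nb)\rfloor$ of the lengths $L\leq2\nu m/b$ satisfy
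\begin{equation}\label{eq:main}
W(L)\geq2^{cm}\,U_\theta(L)\geq2^{cm-1}\,U(L).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The second inequality is \eqref{eq:UU}. For the first, set
\[
\varepsilon=\frac\rho{n\nu},\qquad\alpha=\frac{\rho^2}{96n},\qquad h=\lceil\varepsilon m\rceil,\qquad\Lambda=\left\lfloor\frac{\rho m}{4nb}\right\rfloor .
\]
The definition of $\rho$ gives
\begin{equation}\label{eq:const}
\varepsilon\leq\frac12,\qquad\alpha\leq\frac\varepsilon{864},\qquad\sqrt{\delta\varepsilon}\geq3\rho,\qquad c=\frac{\alpha\varepsilon}{12}.
\end{equation}
Let $Q(L)$ be the maximum of $A_\ell(d)\Psi_\theta(d,n(L+m-\ell))$ over integers $0\leq\ell<L$ and $0\leq d\leq nm$. Grouping the nodes by level and least weight yields
\begin{equation}\label{eq:UQ}
U_\theta(L)\leq2L(nm+1)\,Q(L).
\end{equation}
All requirements below that $m$ be large depend only on $n,\gamma,\delta,\beta$.

\emph{Claim.} If $L\leq2\nu m/b$ and $Q(L)\geq2^{(1-\alpha)m}$, then $L'\triangleq L-\Lambda\geq1$ and $W(L')\geq Q(L)/4$.

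To prove it, choose $\ell$ and $d$ attaining $Q(L)$. Write $A=A_\ell(d)$ and $t=n(L+m-\ell)$. Then $A\geq Q(L)\geq2^{(1-\alpha)m}$, and $\Psi_\theta(d,t)\geq2^{-\alpha m}$ because $A\leq2^m$. By Lemma~\ref{lm:psi}(c) and $d\leq nm$,
\[
\mu d-bt\leq\theta nm+m\sqrt{6n\alpha}=\rho m/2 .
\]
We will work at level $\ell+h$ of the trellis of length $L'$. The number of remaining channel bits there is $t'=t-n\Lambda-nh$. Using $nb\Lambda\leq\rho m/4$ and $n\nu h\leq\rho m+n\nu$, we obtain
\begin{equation}\label{eq:budget}
bt'\geq\mu d-\tfrac34\rho m-nbh\geq\mu(d+nh)-\tfrac74\rho m-n\nu .
\end{equation}
Since $A>2^{m-h}$, Lemma~\ref{lm:ball} gives $d+nh\geq\beta m$. Together with $\mu\beta\geq nb+2\rho$, this shows that $bt'>nbm$ for large $m$. Hence $t'>nm$, that is, $\ell+h<L'$. In particular $L'\geq1$, and nodes at level $\ell+h$ are counted in $W(L')$.

Partition the states into $2^{m-h}$ classes according to their $m-h$ newest bits. Call a class \emph{rich} if it contains at least $A\,2^{h-m-1}$ of the $A$ counted states. The other classes contain at most $A/2$ counted states in total, so there are at least $A/2^{h+1}$ rich classes. In $h$ steps, every member of a class leads to the same $2^h$ states, and different classes lead to disjoint sets of states. Consequently, at least $A/2$ nodes at level $\ell+h$ each have
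\[
J\geq2^{h-\alpha m-1}
\]
distinct incoming paths of weight at most $d+nh$. Paths into a common node are at pairwise distance at least $\delta m$.

By \eqref{eq:const}, $\ln J\geq\frac{863}{864}\varepsilon m\ln2-\ln2$. As $\sqrt{\frac{863}{864}\ln2}>2/3$, for large $m$ we have
\[
e_J\sqrt{\delta m/2}\geq\tfrac23m\sqrt{\delta\varepsilon}\geq2\rho m .
\]
By \eqref{eq:budget}, Lemma~\ref{lm:sf} applies to each of these nodes with $g\geq\rho m/4-n\nu$ and blocklength $O(m)$. By \eqref{eq:ext}, each is extended with probability at least $1/2-O(1/m)\geq1/4$. Thus $W(L')\geq A/4$, which proves the claim.

Now let $L_0$ be any of the $\Lambda$ integers in $[\nu m/b,\ \nu m/b+\Lambda)$. Since $\Lambda\leq\varepsilon\nu m/(4b)$, we have $m<L_0\leq9\nu m/(8b)$. The choice $\ell=m$, $d=nm$ has $A_\ell(d)=2^m$ and $bnL_0\geq\mu d$, so $Q(L_0)=2^m$.

Suppose that $W(L)<2^{cm}U_\theta(L)$ for every positive $L\leq L_0$ congruent to $L_0$ modulo $\Lambda$. Whenever the claim applies to such an $L$, it combines with \eqref{eq:UQ} to give
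\[
Q(L-\Lambda)\geq\frac{2^{-cm}\,Q(L)}{8L_0(nm+1)}\geq2^{-2cm}Q(L)
\]
for large $m$. By induction, $L_0-i\Lambda\geq1$ and $Q(L_0-i\Lambda)\geq2^{(1-2ci)m}$ as long as $2c(i-1)\leq\alpha$. By \eqref{eq:const}, this includes $i=\lceil6/\varepsilon\rceil$. For that $i$, however,
\[
i\Lambda\geq\frac{3\nu m}{2b}-\frac6\varepsilon>L_0,
\]
a contradiction. Each of the $\Lambda$ residue classes therefore contains a length satisfying \eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}\label{co:main}
In each of the following cases, \eqref{eq:main} holds for $\Omega(m)$ lengths $L=O(m)$, with positive $c$ and $\theta$ independent of the code and of $m$.
\begin{enumerate}
\item[(a)] The parameters $n$, $\delta\in(0,n]$ and $\gamma$ are fixed, with $\gamma>(2\ln2)/\delta$ and $\mu\delta>2nb$. The code is any $(n,1,m)$ code with $\df\geq\delta m$ and $m$ sufficiently large.
\item[(b)] The SNR $\gamma$ is fixed, and the capacity of the binary-input AWGN channel exceeds $1/2$. The code is any $(2,1,m)$ code outside a set that contains a fraction $o(1)$ of the $4^{m+1}$ generator pairs as $m\to\infty$.
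\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), take $\beta=\delta/2$ and use Lemma~\ref{lm:count} with $a=2$. For (b), take $\delta=\beta=1/5$ and use Proposition~\ref{pr:rand} in the Appendix. The capacity is at most $\frac12\log_2(1+\mu^2)$, so $\mu>1$ and $b<\varphi(1)-\Phi(-1)<0.1$. Hence $\mu\beta>2b$.
\end{IEEEproof}

Both conditions on $\gamma$ in (a) hold at all sufficiently high SNRs. Theorem~\ref{th:main} concerns particular lengths. The next theorem covers all polynomial lengths, and shows that \eqref{eq:claim} nearly holds in reverse.

\begin{theorem}[The reversed bound]\label{th:rev}
Fix $n$, $\delta>0$, $a\geq1$ and $\gamma>(3\ln2)/\delta$. There is a constant $c_2>0$ such that, for all sufficiently large $m$, every $(n,1,m)$ code with $\df\geq\delta m$ satisfies
\[
W(L)\geq c_2\,U(L)/\sqrt m\qquad\mbox{for all }L\leq m^a .
\]
\end{theorem}
\begin{IEEEproof}
Keep only a lightest path in $V_j(\ell)$, and apply \eqref{eq:ext} and Lemma~\ref{lm:low}. The zero states alone give $U_0(L)\geq2L$, so
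\[
W(L)\geq\frac{c_1U_0(L)}{\sqrt{nm+1}}-2^{m+1}LP_e(L)\geq\left(\frac{c_1}{\sqrt{nm+1}}-2^mP_e(L)\right)U_0(L).
\]
Choose $\kappa$ with $(2\ln2)/\delta<\kappa<\gamma-(\ln2)/\delta$. By Lemma~\ref{lm:count}, $2^mP_e(L)$ is exponentially small in $m$. The result follows from \eqref{eq:UU}.
\end{IEEEproof}

\subsection{A corrected upper bound}

Call $\xx\in{\cal S}_j(\ell)$ \emph{irreducible} if its support does not contain the support of any nonzero member of ${\cal S}_0(\ell)$. This is an analogue of Verd\'u's indecomposable error sequences \cite{VERDU}. Define
\[
H(\theta)\triangleq\max_{0\leq\ell\leq L}\ \max_j\sum_{\xx\in{\cal S}_j(\ell)\ {\rm irreducible}}e^{-\theta^2\wt(\xx)/2}.
\]
The only irreducible path into a zero state is the all-zero path, so $H(\theta)\geq1$.

\begin{theorem}[Complexity of the MLSDA]\label{th:fix}
For every $(n,1,m)$ code, every $L\geq1$, every $\gamma>0$ and every $\theta\geq0$,
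\[
W(L)\leq H(\theta)\,U_\theta(L).
\]
Moreover, fix $n$, $\delta>0$, $a\geq1$ and $\theta>2\sqrt{(\ln2)/\delta}$. Then $H(\theta)=1+o(1)$ as $m\to\infty$, uniformly over codes with $\df\geq\delta m$ and lengths $L\leq m^a$.
\end{theorem}
\begin{IEEEproof}
Suppose that $(j,\ell)$ is extended, with $\ell<L$. Then some $\xx\in{\cal S}_j(\ell)$ has $\zeta(\xx)\leq\zeta^\ast$. By repeatedly removing members of ${\cal S}_0(\ell)$, write $\xx=\xx'+\cc$ with disjoint supports, where $\xx'\in{\cal S}_j(\ell)$ is irreducible and $\cc\in{\cal S}_0(\ell)$. Padding $\cc$ with zeros gives a codeword, so $\zeta(\xx)\leq\ip{\cc}+\sum_{i<N}r_i^-$. This simplifies to $\ip{\xx'}\leq T_\ell$.

Let $d=d_j^\ast(\ell)$ and $\mu'=\mu-\theta$. If $d=0$, then $\Psi_\theta=1$ and the node needs no estimate, so let $d\geq1$. Condition on $T=T_\ell$, which is nonnegative and independent of the first $n\ell$ outputs. If $\mu'd>T$, a path $\xx'$ of weight $w\geq d$ satisfies
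\[
\Pr\{\ip{\xx'}\leq T\mid T\}\leq e^{-(\theta w+\mu'w-T)^2/(2w)}\leq e^{-\theta^2w/2}\,e^{-(\mu'd-T)^2/(2d)}.
\]
The last step uses the fact that $\mu'\sqrt w-T/\sqrt w$ is positive and increasing for $w\geq d$. Sum over irreducible paths, and use $H(\theta)\geq1$ when $\mu'd\leq T$. In both cases, for every $s\geq0$, the conditional probability of extension is at most
\[
H(\theta)\,e^{-[(\mu'd-T)^+]^2/(2d)}\leq H(\theta)\,e^{-s(\mu'd-T)+s^2d/2}.
\]
Averaging over $T$ and minimizing over $s$ gives $H(\theta)\Psi_\theta(d,N-n\ell)$. Summing over nodes proves the first assertion.

For the second, choose $\kappa$ between $(2\ln2)/\delta$ and $\theta^2/2$. At most one path into a node has weight below $\df/2$. By Lemma~\ref{lm:count}, the others contribute at most $\sum_{w\geq\delta m/2}e^{(\kappa-\theta^2/2)w}=o(1)$.
\end{IEEEproof}

In particular, $H(\theta)=1$ implies $W(L)\leq U_\theta(L)$. The next section shows that this implication is sharp.

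\section{Analysis of the Computational Effort for Interleaved Codes}\label{sec:ex}

\subsection{Notation and a product formula}

Fix a \emph{base code} with generator $G(D)$, memory $m_0\geq1$ and information length $K$. Its $q$-fold interleaving has generator $G(D^q)$, memory $m=qm_0$ and information length $L=qK$. The branches in each residue class of time modulo $q$ form one copy of the base trellis. A node is thus a $q$-tuple of base nodes, and metrics and weights add over the copies. A path is irreducible exactly when all its components are, so $H(\theta)$ is the $q$th power of its value for the base code.

For the base code, let $d_\sigma$ be the least weight of a path from the zero state to state $\sigma$, over all path lengths. For $m_0\leq\tau<K$, define
\[
\bar d=2^{-m_0}\sum_\sigma d_\sigma,\qquad\bar v(\tau)=2^{-m_0}\sum_\sigma EV_\sigma(\tau),\qquad\Gamma=E[\zeta(\0)-\zeta^\ast].
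\]

\begin{lemma}\label{lm:prod}
Fix the base code, $K$, $\gamma$ and $0\leq\theta<\mu$, and let $q\to\infty$.
\begin{enumerate}
\item[(a)] If $\bar v(\tau)+\Gamma<nb(K+m_0-\tau)$ for some $\tau$, then $W(L)\geq(2-o(1))2^m$.
\item[(b)] For $0\leq s\leq2(\mu-\theta)$, we have $U_\theta(L)\leq2LF(s)^q$, where
\[
F(s)=M(s)^{n(K+m_0)}\sum_\sigma e^{-d_\sigma[s(\mu-\theta)-s^2/2]}.
\]
If $(\mu-\theta)\bar d>nb(K+m_0)$, then $U_\theta(L)\leq2^{m-\Omega(m)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Pick a state $j$ at level $q\tau$ uniformly and independently of the noise. By \eqref{eq:id}, $\zeta^\ast-\zeta_j(q\tau)$ is a sum of $q$ i.i.d.\ variables with mean $nb(K+m_0-\tau)-\bar v(\tau)-\Gamma>0$. By the law of large numbers, the node is extended with probability $1-o(1)$.

(b) A node with component states $\sigma_1,\ldots,\sigma_q$ has least weight at least $\sum_id_{\sigma_i}$. Use the given $s$ in \eqref{eq:psi}, bound $t$ by $N=qn(K+m_0)$, and sum over all tuples and levels. Finally, $F(0)=2^{m_0}$ and $(\ln F)'(0)=nb(K+m_0)-(\mu-\theta)\bar d$. If this derivative is negative, then $F(s)<2^{m_0}$ for some small $s>0$.
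\end{IEEEproof}

Both examples below estimate $\Gamma$ through the inequality $y^+\leq e^{\mu y}/(e\mu)$, which gives
\begin{equation}\label{eq:plus}
E\big[\ip{\xx}^-\big]\leq e^{-\gamma\,\wt(\xx)}/(e\mu).
\end{equation}

\subsection{Two explicit families}

\begin{theorem}[A noncatastrophic counterexample]\label{th:exA}
Consider the $(2,1,2q)$ codes with generators $(1+D^q+D^{2q},\ D^q)$. For all $\gamma$ and $L$, they satisfy $W(L)\leq U_{\sqrt2}(L)$. For every sufficiently large $\gamma$, there is an integer $K$ such that, with $L=qK$ and $q\to\infty$,
\[
W(L)\geq(2-o(1))2^m\qquad\mbox{but}\qquad U_{1/8}(L)\leq2^{m-\Omega(m)}.
\]
\end{theorem}
\begin{IEEEproof}
The base generator is $(1+D+D^2,\ D)$. Write states with the newest bit first. The branch weights are:
\[
\begin{array}{c|cccccccc}
\mbox{from}&00&00&10&10&11&11&01&01\\
\mbox{to}&00&10&01&11&01&11&00&10\\\hline
\mbox{weight}&0&1&2&1&1&2&1&0
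\end{array}
\]
Hence $d_\sigma=0,1,2,3$ for $\sigma=00,10,11,01$, and $\bar d=3/2$.

Let $X_\sigma(z)$ be the weight enumerator of the walks that leave the zero state at their first step, do not return, and end at $\sigma$. Then
\[
X_{10}=z+X_{01},\qquad X_{11}=zX_{10}+z^2X_{11},\qquad X_{01}=z^2X_{10}+zX_{11}.
\]
With $f=z^2+z^2/(1-z^2)$, the solution is
\[
X_{10}=\frac z{1-f},\qquad X_{11}=\frac{zX_{10}}{1-z^2},\qquad X_{01}=fX_{10}.
\]
At $z=0.4$ we have $f<0.36$, and all three series converge to values below one. An irreducible path into a nonzero state leaves the zero state once and never returns. Since $e^{-1}<0.4$, it follows that $H(\sqrt2)=1$ at every length. Theorem~\ref{th:fix} gives the first assertion.

At level $3$, the inputs $(0,1,0)$ and $(1,1,0)$ both lead to state $01$. Their labels are $00\,10\,11$ and $10\,01\,01$, which have weight $3$ and are at distance $4$. The smaller of their two inner products with $\rr$ has mean $3\mu-\sqrt{2/\pi}$. The other three states have paths of weights $0$, $1$ and $2$ at this level. Thus
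\[
\bar v(3)\leq\tfrac32\mu-\tfrac14\sqrt{2/\pi}<\tfrac32\mu-0.199 .
\]

Every codeword is a sum of error events with disjoint supports. These start at one of $K$ times and have weight enumerator $zX_{01}(z)=z^2f/(1-f)$, which is at most $2.2z^4$ for $z\leq e^{-2}$. By \eqref{eq:plus}, $\Gamma\leq2.2Ke^{-4\gamma}/(e\mu)$ for $\gamma\geq2$.

Let $\gamma\geq2$ and $0\leq\theta\leq1/8$, and take the largest integer $K$ with $2b(K+2)<\frac32(\mu-\theta)$. Then $K>3$, and the condition in Lemma~\ref{lm:prod}(b) holds. Moreover, $2b(K-1)\geq\frac32(\mu-\theta)-8b$ and $K\leq3\mu/(4b)$, so $\Gamma\leq0.61e^{-4\gamma}/b$. Lemma~\ref{lm:prod}(a) therefore applies with $\tau=3$ as soon as
\begin{equation}\label{eq:num}
\tfrac32\theta+8b+0.61\,e^{-4\gamma}/b\leq0.199 .
\end{equation}
For $\theta=1/8$, the left side tends to $0.1875$ as $\gamma\to\infty$.
\end{IEEEproof}

\begin{theorem}[Optimality of the back-off]\label{th:exB}
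Consider the catastrophic $(2,1,m)$ codes with generators $(1+D^m,\ 1+D^m)$, and fix $\eta\in(0,1)$. For every sufficiently large $\gamma$, there is an integer $K$ with the following properties. Let $L=Km$ and $\theta_\ast=\sqrt{\ln K}$. Then $H(\theta_\ast)=1$, and as $m\to\infty$,
\[
W(L)\geq(2-o(1))2^m,\qquad U_{(1-\eta)\theta_\ast}(L)\leq2^{m-\Omega(m)},\qquad U(L)\leq2^{0.61m}.
\]
\end{theorem}
\begin{IEEEproof}
The base generator is $(1+D,\ 1+D)$, and $q=m$. Each branch label is $00$ or $11$, and the state is the parity of the number of branches labelled $11$ so far. Thus $\bar d=1$. The irreducible paths into state $1$ at level $\tau$ are the $\tau$ paths with exactly one such branch. The base code therefore has $H(\theta)=\max\{1,Ke^{-\theta^2}\}$, and $H(\theta_\ast)=1$.

Fix $\lambda$ with
\[
1-\frac1{\sqrt2}<\lambda<\min\left\{0.3,\ 1-\frac{1-\eta}{\sqrt2}\right\},
\]
and take $K=\lfloor\lambda\mu/(2b)\rfloor$ and $\tau=\lfloor K/\mu\rfloor$. As $\gamma\to\infty$, both $\ln K$ and $\ln\tau$ are asymptotic to $\gamma$. Hence $\theta_\ast\sim\mu/\sqrt2$ and $e_\tau\sim\mu$. Also, both $2b(K+1)$ and $2b(K+1-\tau)$ are asymptotic to $\lambda\mu$.

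The $\tau$ irreducible paths have disjoint supports, so $EV_1(\tau)\leq2\mu-\sqrt2\,e_\tau$. Since $V_0(\tau)\leq0$,
\[
\bar v(\tau)\leq\big(1-1/\sqrt2+o(1)\big)\mu .
\]
Applying \eqref{eq:plus} to each of the $K+1$ branches gives $\Gamma\leq(K+1)e^{-2\gamma}/(e\mu)\to0$. For large $\gamma$, the lower bound on $\lambda$ therefore implies the hypothesis of Lemma~\ref{lm:prod}(a). The upper bound on $\lambda$ implies the condition in Lemma~\ref{lm:prod}(b) for $\theta=(1-\eta)\theta_\ast$.

Finally, take $\theta=0$ and $s=\ln(17/3)/(2\mu)$. By Lemma~\ref{lm:psi}(b),
\[
\limsup_{\gamma\to\infty}F(s)\leq\left(\frac{17}3\right)^{0.15}\cdot\frac{20}{17}<2^{0.61}.
\]
The bound on $U(L)$ now follows from $U(L)\leq4LF(s)^m$.
\end{IEEEproof}

Thus the hypothesis $H(\theta)=1$, which guarantees $W\leq U_\theta$, does not guarantee $W\leq U_{(1-\eta)\theta}$ for any fixed $\eta>0$, even up to a factor subexponential in $m$.

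\subsection{A numerical instance}

The failure in Theorem~\ref{th:exA} does not require an extreme SNR. Take $\gamma=2$, so that $\mu=2$ and $b=0.00849\ldots$. For $\theta=0$, the left side of \eqref{eq:num} is below $0.068+0.025<0.199$, and the proof selects $K=174$. With generators $(1+D^q+D^{2q},\ D^q)$ and $L=174q=87m$, the SNR per information bit is about $6.07$~dB. As $q\to\infty$, the MLSDA extends on average a fraction $1-o(1)$ of all $2^m$ nodes at level $3q$. The bound \eqref{eq:claim} allows only $2^{m-\Omega(m)}$ computations in the whole trellis.

\section{Conclusions}\label{sec:con}

The least path weights $d_j^\ast(\ell)$ do not control the effort of the MLSDA in the way \eqref{eq:claim} asserts. For rate-$1/n$ codes with free distance proportional to a large memory, at high SNR and polynomial length, they give a lower bound up to a factor $O(\sqrt m)$. At a linear number of lengths, the true effort is exponentially larger. The large deviations estimate thus leaves little to be gained, and the exponential error comes from ignoring the competition among merging paths. Theorem~\ref{th:fix} accounts for this competition through a back-off in amplitude, with a constant that is optimal over all rate-$1/n$ encoders.

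Two questions remain open. For $\delta$-good codes at high SNR, Theorem~\ref{th:main} shows that a back-off of order $\gamma^{-1/2}$ is necessary, while Theorem~\ref{th:fix} shows that a constant one is sufficient. The right order within this class is not determined here. It is also not known whether the constant in Theorem~\ref{th:fix} remains optimal for noncatastrophic encoders.

\section*{Appendix}

The following is the classical random coding argument over one constraint length; compare \cite{GAL,JZ}. It is included to make clear that it applies to time-invariant codes.

\begin{proposition}\label{pr:rand}
Suppose that the capacity $I(\gamma)$ of the binary-input AWGN channel exceeds $1/2$. Choose the coefficients of a $(2,1,m)$ generator independently and uniformly. With probability tending to one as $m\to\infty$, we have $\dc\geq m/5$ and $P_e(L)\leq1/2$ for all $L\leq m^2$.
\end{proposition}
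\begin{IEEEproof}
There are $2^m$ inputs $u$ of length $m+1$ that begin with a one. For each, the map from the generator coefficients to the label $\xx(u)$ of the first $m+1$ branches is triangular with unit diagonal. So $\xx(u)$ is uniform on $\{0,1\}^{2(m+1)}$. With $h_2$ the binary entropy function,
\[
\Pr\{\dc<m/5\}\leq2^m\,2^{-2(m+1)(1-h_2(0.1))},
\]
which tends to zero because $h_2(0.1)<0.47$.

Consider a decoder that decides the information bits in order. At time $i<L$ it removes the effect of its earlier decisions. It then finds the likeliest of all $2^{m+1}$ input continuations on branches $i,\ldots,i+m$, and keeps the first bit. By symmetry, its first error occurs at time $i$ with probability at most
\[
p(G)\triangleq\Pr\{\ip{\xx(u)}\leq0\mbox{ for some }u\mbox{ that begins with a one}\}.
\]
Maximum-likelihood decoding does at least as well, so $P_e(L)\leq Lp(G)$.

Given $\rr$, a uniform $\xx$ satisfies $\ip{\xx}\leq0$ with probability at most $\prod_i(1+e^{-2\mu r_i})/2$. The union bound and $\min\{1,y\}\leq y^s$ give, for $0<s\leq1$,
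\[
E[p(G)]\leq2^{sm}\left(E\left[\left(\frac{1+e^{-2\mu r}}2\right)^{s}\right]\right)^{2(m+1)}.
\]
The base-two logarithm of the inner expectation vanishes at $s=0$ and has derivative $-I(\gamma)$ there. Since $2I(\gamma)>1$, the right side decays exponentially in $m$ for small $s$. Markov's inequality then gives $m^2p(G)\leq1/2$ with probability tending to one.
\end{IEEEproof}

\end{document}
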